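# Estimation of a Density and Its Derivatives for a Long-Memory Gaussian Copula Process: Exact $L_p$-Rates for Positive Hölder Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe an increasing transformation of a Gaussian sequence, not necessarily stationary or mixing, whose unknown correlations are bounded by $K|i-j|^{-a}$ with $0<a<1$. The common marginal density is $s$-Hölder on $[0,1]$ and bounded away from zero. We find the order of the minimax squared $L_p$-risk for $1\le p<\infty$. For a derivative of order $1\le d<s$ it is $n^{-2(s-d)/(2s+1)}$, as for independent data. For the density itself it is $n^{-2s/(2s+1)}(\ln n)^k$, where $k$ is an explicit integer that jumps whenever $2s/(a(2s+1))$ crosses an odd integer. Every linear estimator has maximal risk at least of order $n^{-a}$. The same lower bound holds for all estimators if the densities may vanish smoothly at the endpoints.

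**Keywords:** Long-range dependence; Gaussian copula; Hermite polynomials; minimax lower bound; derivatives of a density

## 1. Introduction

Density estimators designed for independent samples often keep their rate of convergence under weak dependence. Leblanc [11] proved this for linear wavelet estimators under strong mixing. Viennet [16] and Dedecker and Merlevède [3] obtained $L_p$-bounds under absolute regularity and weaker conditions. Doosti, Niroumand and Afshari [5] carried Leblanc's approach over to the derivative estimator of Prakasa Rao [14]. To reach the independent rate they require a sufficiently fast decay of the mixing coefficients. They also require $\sigma_l^2=O(l)$, where the quadratic characteristic $\sigma_l^2$ is the largest variance of a scaling function summed over $l$ consecutive observations.

Under long memory both conditions fail, and the usual estimators slow down. Hall and Hart [7] showed that, for linear processes, the risk of a kernel estimator contains a term of the order of the variance of the sample mean. Csörgő and Mielniczuk [2] and Hall, Lahiri and Truong [8] studied the corresponding effect for functions of a Gaussian sequence. If the correlations decay like $l^{-a}$, this term has order $n^{-a}$, and no choice of bandwidth removes it.

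We ask how far the conclusion of [5] extends in the Gaussian copula model when all estimators are allowed. Linear estimators cannot pass $n^{-a}$. Neither can any other estimator over the densities of [5], which are smooth on the whole line and have compact support. For Hölder densities on an interval that are bounded away from zero, however, the term $n^{-a}$ disappears. Long memory then costs nothing for derivatives. For the density it costs a power of $\ln n$, which we determine exactly. As in [5], the observations have a common marginal but need not be stationary, and our logarithmic lower bound uses this freedom.

The proofs start from the Hermite expansion of the empirical measure, as in Dehling and Taqqu [4]. Long memory multiplies the apparent density by a random polynomial in the normal score. This factor is singular at the endpoints, so it can be recovered from a few wavelet coefficients located there. The idea is akin to identification at infinity in econometrics (Chamberlain [1]). Efromovich [6] overcame long-memory errors in regression by a different mechanism.

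Section 2 describes the model and the estimator. Section 3 contains the matching upper and lower bounds. Section 4 shows that the nonlinearity of the estimator and the positivity of the density cannot be dropped.

## 2. Preliminaries

Fix $s>0$, $M>1$, $K>0$ and $0<a<1$, and put $r=\lceil s\rceil-1$. Let $\mathcal F$ be the set of probability densities on $[0,1]$ such that
$$f\ge 1/M,\qquad \max_{0\le i\le r}\|f^{(i)}\|_\infty\le M,\qquad |f^{(r)}(u)-f^{(r)}(v)|\le M|u-v|^{s-r}.$$
Let $\mathcal G$ be the set of centered Gaussian sequences $Z$ with
$$\mathbf EZ_i^2=1,\qquad |\mathbf EZ_iZ_j|\le K|i-j|^{-a}\quad(i\ne j).$$
We write $\gamma$ for the standard normal law, $\Phi$ for its distribution function, and $F_f$ for the distribution function of $f$. The observations are
$$X_i=F_f^{-1}(\Phi(Z_i)),\qquad 1\le i\le n. \tag{2.1}$$
For an integer $0\le d<s$ and for $1\le p<\infty$, the minimax risk is
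$$R_n(d,p)=\inf_{T_n}\ \sup_{f\in\mathcal F,\ Z\in\mathcal G}\mathbf E\|T_n-f^{(d)}\|_p^2 .$$

Positive constants $C,c$ may change from line to line and do not depend on $n$, $f$ or $Z$. We always take $n$ sufficiently large. Put
$$h=\lceil n^{1/(2s+1)}\rceil^{-1},\qquad \varepsilon=h^s,\qquad L=\ln n,\qquad m=\lfloor 1/a\rfloor+1 .$$

**Normal scores.** Let $z=\Phi^{-1}$, $z_f=z\circ F_f$ and $\bar u=\min(u,1-u)$. The function $\zeta(t)=-z(e^{-t})$, $t\ge\ln2$, satisfies $\zeta'=\mathcal M(\zeta)$, where $\mathcal M(x)=\int_0^\infty e^{-xy-y^2/2}dy$ is Mills' ratio. Each derivative of $\zeta$ is therefore bounded, and
$$|z(u)|\le C\ln(1/\bar u),\qquad |z^{(i)}(u)|\le C_i\bar u^{-i}\ \ (i\ge1),\qquad |z(u)-z(v)|\le \frac{C|u-v|}{\min(\bar u,\bar v)} . \tag{2.2}$$
In particular, for $f,g\in\mathcal F$,
$$|z_f-z_g|\le C\|f-g\|_\infty,\qquad |z_f-z|\le C. \tag{2.3}$$

Set $t_0=\ln(1/h)$ and $\lambda=\zeta(t_0)$, so that $\lambda^2\sim2t_0\asymp L$. The function $\omega(\tau)=\zeta(t_0\tau)/\lambda$ satisfies
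$$\omega(1)=1,\qquad \omega(\tau)\to\sqrt\tau\ \text{ on }[1/2,2],\text{ uniformly with all derivatives.} \tag{2.4}$$
Indeed, its inverse is
$$x\mapsto t_0^{-1}\{\lambda^2x^2/2+\ln(\lambda\sqrt{2\pi})-\ln(\lambda\mathcal M(\lambda x))\},$$
and $\lambda\mathcal M(\lambda x)=\int_0^\infty e^{-xy-y^2/(2\lambda^2)}dy$ tends to $1/x$ with all derivatives, locally uniformly in $x>0$.

**The random polynomial.** Let $H_j$ be the orthonormal Hermite polynomials in $L_2(\gamma)$. Let $\mathcal H$ be the space of polynomials $Q=\sum_{j=1}^{m-1}Q_jH_j$, with norm $\|Q\|=\sum|Q_j|$. Define $P\in\mathcal H$ by
$$P_j=\frac1n\sum_{i=1}^nH_j(Z_i).$$
We have $\mathbf EH_j(Z_i)H_j(Z_{i'})=(\mathbf EZ_iZ_{i'})^j$, and all moments are equivalent on a fixed Wiener chaos. Hence, for every $q<\infty$,
$$(\mathbf E|P_j|^q)^{1/q}\le C_qv_j,\qquad v_j:=(n^{-aj}+L/n)^{1/2}\le Cn^{-a/2}. \tag{2.5}$$
For $g\in\mathcal F$ and $Q\in\mathcal H$ put
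$$\Gamma(g,Q)=g\cdot(1+Q\circ z_g).$$
Lemma 3.1 will show that linear estimators concentrate around their values at $\Gamma(f,P)$.

**The estimator.** Divide $[0,1]$ into cells of length $h$. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $r$ on each cell. Its kernel $\Pi(u,v)$ is $O(1/h)$ and vanishes unless $u,v$ share a cell. The associated linear estimator is $\hat\Gamma(u)=n^{-1}\sum_i\Pi(u,X_i)$.

Let $\psi$ be the derivative of order $r+1$ of a nonzero, nonnegative smooth function supported in $[1/2,1]$. Integration by parts shows that $\psi$ is orthogonal to polynomials of degree at most $r$, and that $\int\psi(y)\ln y\,dy\neq0$. For $0\le l<m$ define the boundary coefficients
$$\beta_l^-(\chi)=\int\psi(y)\chi(2^{-l}hy)\,dy,\qquad \beta_l^+(\chi)=\int\psi(y)\chi(1-2^{-l}hy)\,dy .$$
Their empirical versions are $\hat\beta_l^-=2^l(nh)^{-1}\sum_i\psi(2^lX_i/h)$ and $\hat\beta_l^+$, the same expression with $1-X_i$ in place of $X_i$.

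The loss increases with $p$, so for the upper bound we may assume $p\ge8/a$. Put
$$W(g,Q)=\max_j\frac{|Q_j|}{v_j}+\frac{\|\hat\Gamma-\Pi\Gamma(g,Q)\|_p}{\varepsilon}+\max_{l,\pm}\frac{|\hat\beta_l^\pm-\beta_l^\pm(\Gamma(g,Q))|}{\varepsilon}. \tag{2.6}$$
By (2.3), $W$ is continuous when $\mathcal F$ carries the uniform norm. Let $(\hat f,\hat Q)$ be the first element of a fixed countable dense subset of $\mathcal F\times\mathcal H$ at which $W\le\inf W+1$. We estimate $f^{(d)}$ by $\hat f^{(d)}$. The construction uses $s,M,a,p$, but not the correlations.

## 3. Main Results

We begin with the moment inequality that replaces the mixing assumptions. Its use of Meyer's inequalities follows an idea of Nourdin and Nualart [12].

**Lemma 3.1.** *Suppose that $\|\varphi\|_{L_q(\gamma)}\le C_qh^{1/q}$ for every $1<q<\infty$, and put*
$$S(\varphi)=\sum_{i=1}^n\varphi(Z_i)-n\int\varphi\,(1+P)\,d\gamma .$$
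*Then $(\mathbf E|S(\varphi)|^q)^{1/q}\le C_q'\sqrt{nh}$ for every $q<\infty$, uniformly in such $\varphi$ and in $Z\in\mathcal G$.*

**Proof.** Let $N$ be the operator that multiplies the $j$th Wiener chaos by $j$. We use the following form of Meyer's inequalities. If $U$ is a polynomial in a standard Gaussian vector and has no chaos component of order below $m$, then
$$\mathbf E|N^{m/2}U|^q\asymp\mathbf E|\nabla^mU|^q,\qquad 1<q<\infty. \tag{3.1}$$
The tensor norm is Euclidean, and the constants do not depend on the dimension. This is Theorem 1.5.1 of [13], with its lower-order term removed by $m$ applications of the Gaussian Poincaré inequality.

For a polynomial $\varphi=\sum\varphi_jH_j$, let $\chi=\sum_{j\ge m}j^{-m/2}\varphi_jH_j$ and $\tilde\varphi=\chi^{(m)}$. By (3.1) in dimension one, $\varphi\mapsto\tilde\varphi$ is bounded on each $L_q(\gamma)$. Write the $Z_i$ as linear forms in a standard Gaussian vector and take $U=\sum_i\chi(Z_i)$. Then $N^{m/2}U=S(\varphi)$. Since $am>1$,
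$$|\nabla^mU|^2=\sum_{i,i'}\tilde\varphi(Z_i)\tilde\varphi(Z_{i'})(\mathbf EZ_iZ_{i'})^m\le C\sum_i\tilde\varphi(Z_i)^2 .$$
With norms taken on the probability space, it follows that
$$\|S(\varphi)\|_{2q}^2\le C\Big\|\sum_i\tilde\varphi(Z_i)^2\Big\|_q,\qquad q\ge1. \tag{3.2}$$
By density, (3.2) holds for all $\varphi\in L_{2q}(\gamma)$.

The case $q=1$ of (3.2) proves the lemma for the second moment. Suppose that the lemma holds for the $q$th moment. If $\varphi$ satisfies its hypothesis, so does $\tilde\varphi^2$, with other constants. Moreover $\int\tilde\varphi^2d\gamma\le Ch$, and Hölder's inequality gives $|\int\tilde\varphi^2H_j\,d\gamma|\le Ch^{1-a/2}$ for $j<m$. Thus (3.2) and (2.5) yield
$$\|S(\varphi)\|_{2q}^2\le C\{nh+(nh)^{1-a/2}+\|S(\tilde\varphi^2)\|_q\}\le Cnh .$$
Induction over $q=2,4,8,\dots$ finishes the proof. ∎

To state the theorems, put $\theta=2s/(a(2s+1))$, so that $\varepsilon^2\asymp n^{-a\theta}$, and define
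$$k=\begin{cases}0,&\theta<1,\\ \theta-1,&\theta\text{ an odd integer},\\ \text{the largest odd integer below }\theta,&\text{otherwise.}\end{cases}$$
Set
$$\Delta_n(0)=n^{-2s/(2s+1)}(\ln n)^k,\qquad \Delta_n(d)=n^{-2(s-d)/(2s+1)}\quad(d\ge1).$$

**Theorem 3.1.** *In the model (2.1), for every integer $0\le d<s$ and every $1\le p<\infty$,*
$$\sup_{f\in\mathcal F,\ Z\in\mathcal G}\mathbf E\|\hat f^{(d)}-f^{(d)}\|_p^2\le C\Delta_n(d).$$

**Theorem 3.2.** *For the same $d$ and $p$, we have $R_n(d,p)\ge c\Delta_n(d)$. Consequently $R_n(d,p)\asymp\Delta_n(d)$.*

**Remark.** As the memory grows longer, the logarithmic exponent for $d=0$ increases in steps:

| $\theta$ | $(0,1]$ | $(1,3)$ | $3$ | $(3,5)$ | $5$ | $(5,7)$ |
|---|---|---|---|---|---|---|
| $k$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |

In this model, therefore, the density has the independent rate if and only if $a\ge2s/(2s+1)$. Its derivatives have the independent rate for every $a$.

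Theorem 3.1 rests on two deterministic lemmas. The first recovers a polynomial from its boundary coefficients.

**Lemma 3.2.** *Let $1\le J<m$ and $\mu=\lceil J/2\rceil$. For $f\in\mathcal F$ and $D\in\mathcal H$, put $b=\max_{l,\pm}|\beta_l^\pm(f\cdot D\circ z_f)|$. Then*
$$\|D\|\le C\Big(\lambda^{2\mu-1}b+\sum_{j>J}\lambda^{j-1}|D_j|\Big).$$

**Proof.** Let $V(x)=D(\lambda x)$, and let $|V|$ be the sum of the absolute values of its nonconstant monomial coefficients. Write $V_{>J}$ for its part of degree above $J$. Then
$$\|D\|\le C|V|/\lambda,\qquad |V_{>J}|\le C\sum_{j>J}\lambda^j|D_j|. \tag{3.3}$$

Put $c_-=f(0)$, $c_+=f(1)$ and $s_1=\min(s,1)$. For $u\le h$ we have $f(u)=c_-+O(h^{s_1})$ and $F_f(u)=c_-u(1+O(h^{s_1}))$, and similarly at the right endpoint. Let $e_\pm(\tau)=V(\pm\omega(\tau))$. By (2.2),
$$\beta_l^\pm(f\cdot D\circ z_f)=c_\pm\int\psi(y)\,e_\pm\Big(1+\frac{l\ln2-\ln(c_\pm y)}{t_0}\Big)dy+O(h^{s_1}L^m|V|).$$
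For $1\le i\le\mu$, take the forward difference of order $i-1$ in $l$ at $l=0$. By $\int\psi=0$, Taylor's formula and (2.4), this difference equals
$$-c_\pm(\ln2)^{i-1}\Big(\int\psi(y)\ln y\,dy\Big)\,t_0^{-i}\,\{A_i^\pm(V)+o(1)|V|\},$$
where $A_i^\pm(V)$ is the $i$th derivative of $\tau\mapsto V(\pm\sqrt\tau)$ at $\tau=1$. Therefore
$$\max_{i\le\mu,\pm}|A_i^\pm(V)|\le C\lambda^{2\mu}b+o(1)|V|. \tag{3.4}$$

Suppose that $V_{>J}=0$ and that all these $A_i^\pm(V)$ vanish. Then $V'$ has zeros of multiplicity at least $\mu$ at $1$ and at $-1$, while its degree is below $2\mu$. So $V'=0$. It follows that $\max|A_i^\pm(V)|+|V_{>J}|$ is a norm on polynomials of degree below $m$, modulo constants. This norm does not depend on $n$, so it dominates $c|V|$. The lemma now follows from (3.3) and (3.4). ∎

**Lemma 3.3.** *Let $f,g\in\mathcal F$ and $P,Q\in\mathcal H$ satisfy $W(f,P)\le w$ and $W(g,Q)\le w$, where $1\le w\le n^{a/8}$. Then $\|f^{(d)}-g^{(d)}\|_p^2\le Cw^2\Delta_n(d)$.*

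**Proof.** With $D=P-Q$ and $\eta=f\cdot Q\circ z_f-g\cdot Q\circ z_g$, we have
$$\Gamma(f,P)-\Gamma(g,Q)=(f-g)+f\cdot D\circ z_f+\eta. \tag{3.5}$$
The projection of the left side has $L_p$-norm at most $2w\varepsilon$. Its uniform norm is therefore at most $Ch^{-1/p}w\varepsilon\le Cn^{a/8}w\varepsilon$.

Let $[\chi]$ be the supremum of the means of $|\chi|$ over subintervals of $[0,1]$ of length at least $2^{-m}h$. Then $\|\Pi\chi\|_\infty+|\beta_l^\pm(\chi)|\le C[\chi]$. Since $\|Q\|\le Cn^{-3a/8}$, (2.2) and (2.3) give
$$[\eta]\le CL^mn^{-3a/8}\|f-g\|_\infty,\qquad [f\cdot D\circ z_f]\le CL^m\|D\|.$$
Apply $\Pi$ to (3.5), use $\|f-g-\Pi(f-g)\|_\infty\le C\varepsilon$, and absorb the term coming from $\eta$. We obtain $\|f-g\|_\infty\le C(n^{a/8}w\varepsilon+L^m\|D\|)$, and hence
$$[\eta]\le n^{-a/8}(w\varepsilon+\|D\|). \tag{3.6}$$

We claim that
$$\|D\|\le Cw\varepsilon\lambda^k. \tag{3.7}$$
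For $\theta\le1$ this follows from $|D_j|\le2wv_j$. For $\theta>1$, apply $\beta_l^\pm$ to (3.5). The vanishing moments of $\psi$ give $|\beta_l^\pm(f-g)|\le C\varepsilon$, so the number $b$ in Lemma 3.2 is at most $C(w\varepsilon+n^{-a/8}\|D\|)$. Take $J=\lceil\theta\rceil-1$ in that lemma and absorb the term containing $\|D\|$. This gives
$$\|D\|\le Cw\Big(\varepsilon\lambda^{2\mu-1}+\sum_{\theta\le j<m}\lambda^{j-1}v_j\Big).$$
Here $2\mu-1$ is the largest odd integer below $\theta$. The terms with $j>\theta$ are $o(\varepsilon)$. If $\theta$ is an integer, the term $j=\theta$ is $O(\varepsilon\lambda^{\theta-1})$, and $\theta-1=k$. This proves (3.7), and (3.6) now gives $[\eta]\le Cw\varepsilon$.

Differentiate the projection of (3.5) on each cell. The inverse inequality for polynomials and Taylor's formula give
$$\|f^{(d)}-g^{(d)}\|_p\le Cw\varepsilon h^{-d}+\|(\Pi\chi)^{(d)}\|_p,\qquad \chi=f\cdot D\circ z_f .$$
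For $d=0$, the last term is at most $C\|\chi\|_p\le C\|D\|$, and (3.7) applies.

For $d\ge1$, (2.2) gives $|\chi^{(d)}(u)|\le CL^m\|D\|\bar u^{-d}$ on the interior cells. On each of them, $|(\Pi\chi)^{(d)}|\le C\sup|\chi^{(d)}|$, because $\Pi$ reproduces polynomials of degree below $d$. On the two end cells, $|(\Pi\chi)^{(d)}|\le Ch^{-d}[\chi]$. Thus
$$\|(\Pi\chi)^{(d)}\|_p\le CL^m\|D\|\,\|(h+\bar u)^{-d}\|_p\le CL^m\|D\|h^{1/p-d}\le Cw\varepsilon h^{-d}.\qquad∎$$

**Proof of Theorem 3.1.** Apply Lemma 3.1 to $\varphi=h\,\Pi(u,F_f^{-1}\circ\Phi)$, which is bounded and is supported on a set of $\gamma$-measure at most $Mh$. For every $q$, uniformly in $u$,
$$\mathbf E|\hat\Gamma(u)-\Pi\Gamma(f,P)(u)|^q\le C(nh)^{-q/2}\le C\varepsilon^q .$$
The same argument applies to $\hat\beta_l^\pm$. Together with (2.5), this shows that $w=W(f,P)+1$ has bounded moments of every order.

By construction, $W(\hat f,\hat Q)\le w$. On the event $w\le n^{a/8}$ we use Lemma 3.3. Its complement has probability $O(1/n)$, and there the loss is at most $4M^2$. ∎

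**Proof of Theorem 3.2.** It suffices to take $p=1$. The class $\mathcal G$ contains the independent sequence. Consider the densities $1+c\varepsilon\sum_{0\le l<1/h}b_l\psi(u/h-l)$ with $b_l\in\{0,1\}$. Changing one $b_l$ gives a Kullback divergence $O(c^2n\varepsilon^2h)=O(c^2)$ and moves the $d$th derivative by a multiple of $h^{s-d+1}$ in $L_1$. Assouad's lemma [15] yields $R_n(d,1)\ge ch^{2(s-d)}$.

It remains to treat $d=0$ and $\theta>1$. We construct $f_1\in\mathcal F$, at distance $c\varepsilon\lambda^k$ from $f_0=1$, whose effect on the sample is hidden by the unknown correlations. Below, $\kappa\in(0,1)$ is a small constant on which the constants $C$ do not depend.

*Step 1: the second density.* Let $j=2\mu-1$ be the largest odd integer not exceeding $\theta$. Then $k=j$ if $j<\theta$, and $k=j-1$ if $j=\theta$. Put
$$V(x)=\int_0^x(1-y^2)^{\mu-1}dy,\qquad B(x)=\kappa\varepsilon\lambda^{k+1}V(x/\lambda).$$
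Since $B$ is odd, $B=\sum_{i\ge1}B_iH_i$. The polynomial $\delta=-\sum_iB_iH_{i-1}/\sqrt i$ solves $\delta'-x\delta=B$. Define
$$\Lambda=(1+\delta')\exp(-x\delta-\delta^2/2).$$
On $|x|\le L$, the polynomial $\delta$ and its derivatives are $O(\varepsilon L^C)$. There, $\Lambda-1-B$ and each of its derivatives are $O(\varepsilon^2L^C)$.

Let $u_0=\Phi(-L)$, which is smaller than any power of $1/n$, and let $I=[u_0,1-u_0]$. On $I$, the function $F_*=\Phi(z+\delta\circ z)$ has derivative $f_*=\Lambda\circ z$. We claim that
$$|f_*^{(i)}(u)|\le C\kappa\varepsilon\,\bar u^{-i}(1+|\ln(\bar u/h)|)^C,\qquad u\in I,\quad 1\le i\le r+1. \tag{3.8}$$
By the substitution $\bar u=e^{-t}$ and the bound on $\Lambda-1-B$, it is enough to prove
$$|(B\circ\zeta)^{(i)}(t)|\le C\kappa\varepsilon(1+|t-t_0|)^C .$$
Outside $[t_0/2,2t_0]$ this holds because $|t-t_0|\ge c(t+t_0)$ and the derivatives of $\zeta$ are bounded. Inside, $B(\zeta(t))=\kappa\varepsilon\lambda^{k+1}(V\circ\omega)(t/t_0)$. By (2.4), $V\circ\omega$ has bounded derivatives, and those of orders $1,\dots,\mu-1$ vanish at $1$. Thus
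$$|(B\circ\zeta)^{(i)}(t)|\le C\kappa\varepsilon\lambda^{k+1}t_0^{-\mu}(1+|t-t_0|)^\mu.$$
Since $k+1\le2\mu$, (3.8) follows.

We now smooth $f_*$ near the endpoints. Choose a smooth map $\sigma$ of $[0,1]$ with $\sigma(1-u)=1-\sigma(u)$ and $|\sigma^{(i)}|\le Ch^{1-i}$ for $1\le i\le r+1$, which is the identity on $[2h,1-2h]$ and maps $[0,2h]$ into $[h,2h]$. Put $f_1=f_*\circ\sigma+c_n$, with $c_n$ chosen so that $\int f_1=1$. By (3.8),
$$\int_I(f_*\circ\sigma-f_*)^2\le C\kappa^2\varepsilon^2\int_0^{2h}(1+|\ln(u/h)|)^Cdu\le C\kappa^2/n .$$
As $\int_If_*=1+O(n^{-3})$, we get
$$|c_n|+\|f_1-f_*\|_{L_2(I)}\le C\kappa n^{-1/2}. \tag{3.9}$$

Since $\varepsilon=h^s$, (3.8) also gives $|f_1^{(i)}(u)|\le C\kappa(h+\bar u)^{s-i}$ for $1\le i\le r+1$. Integrating the case $i=r+1$ bounds the Hölder constant of $f_1^{(r)}$ by $C\kappa$. Moreover $\|f_1-1\|_\infty\to0$. So $f_1\in\mathcal F$ when $\kappa$ is small. Finally, $V'(0)=1$ implies
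$$\|f_1-f_0\|_1\ge\int_{-1}^1|B|\,d\gamma-o(\varepsilon)\ge c\kappa\varepsilon\lambda^k. \tag{3.10}$$

*Step 2: a prior on the correlations.* Put $\rho=(Kn^{-a})^{1/2}$, and let $Y,N_1,N_2,\dots$ be independent standard normal variables. For any $A_1,\dots,A_n\in[0,1]$, the sequence
$$Z_i=\rho A_iY+(1-\rho^2A_i^2)^{1/2}N_i\quad(i\le n),\qquad Z_i=N_i\quad(i>n) \tag{3.11}$$
belongs to $\mathcal G$.

Fix an integer $\nu\ge6/a$. Draw $\pi=(\pi_0,\dots,\pi_\nu)$ uniformly from the simplex. Given $\pi$, draw the $A_i$ independently, with value $l/\nu$ having probability $\pi_l$. Given $(Y,\pi)$, the variables $Z_1,\dots,Z_n$ are independent. By Mehler's formula, their common density with respect to $\gamma$ is
$$1+\sum_{i\ge1}\rho^iy_iH_i,\qquad y_i=H_i(Y)\sum_l\pi_l(l/\nu)^i. \tag{3.12}$$

Let $\mathcal Q$ be the law of $y=(y_1,\dots,y_\nu)$ given $|Y|\le2$. It has bounded support and does not depend on $n$. It is absolutely continuous, because the matrix $((l/\nu)^i)_{1\le i,l\le\nu}$ is invertible and $H_i(Y)\ne0$ almost surely.

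Write $R_y=1+\sum_{i=1}^\nu\rho^iy_iH_i$. Cramér's bound $|H_i(x)|\le Ce^{x^2/4}$ shows that, for $|Y|\le2$, the density (3.12) differs from $R_y$ by $O(n^{-3})$ in $L_2(\gamma)$.

*Step 3: changing the marginal only moves $y$.* For a power series put $|\sum b_ix^i|_\rho=\sum|b_i|\rho^{-i}$. This norm is submultiplicative. On polynomials of degree at most $\nu$ it is equivalent, uniformly in $\rho\le1$, to the same expression formed with Hermite coefficients, since the change of basis is triangular.

We have $|B|_\rho\le C\kappa\varepsilon\lambda^{k+1-j}\rho^{-j}\le C\kappa$. Indeed, if $j<\theta$, then $\varepsilon\rho^{-j}$ decays polynomially. If $j=\theta$, it is bounded and $k+1=j$. Consequently $|\delta|_\rho\le C\kappa\rho$ and $|\Lambda-1|_\rho\le C\kappa$. For every polynomial $R$ of degree at most $\nu$, it follows that
$$|\Lambda(x)R(x+\delta(x))-R(x)|_\rho\le C\kappa|R|_\rho. \tag{3.13}$$

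Truncate the power series $\Lambda(x)R_y(x+\delta(x))$ after degree $\nu$. Write the result as $e_0+\sum_{i=1}^\nu\rho^i(Ty)_iH_i$. The map $T:\mathbb R^\nu\to\mathbb R^\nu$ is affine, and (3.13) gives
$$|Ty-y|\le C\kappa(1+|y|),\qquad y\in\mathbb R^\nu. \tag{3.14}$$
For bounded $y$, the truncation error on $|x|\le L$ is $O((\rho L)^{\nu+1})=O(n^{-3})$. The substitution $x\mapsto x+\delta(x)$ shows that
$$\int_{-L}^L\Lambda(x)R_y(x+\delta(x))\,d\gamma(x)=1+O(n^{-3}).$$
Hence $e_0=1+O(n^{-3})$, and
$$f_*\cdot R_y(z+\delta\circ z)=R_{Ty}\circ z+O(n^{-3})\quad\text{on }I. \tag{3.15}$$

Next we replace $f_*$ by $f_1$. Integrating from the nearer end of $I$ and using (3.9), we find $|F_{f_1}-F_*|\le C(\bar u/n)^{1/2}+Cu_0$. Both functions are comparable to $u$, and their complements are comparable to $1-u$. By (2.2),
$$|z_{f_1}-z-\delta\circ z|\le C(n\bar u)^{-1/2}\quad\text{on }I.$$
The right side has $L_2(I)$-norm $O(Ln^{-1/2})$, while $R_y'=O(\rho)$ on $[-2L,2L]$. Together with (3.9) and (3.15), this gives, uniformly on the support of $\mathcal Q$,
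$$\|f_1\cdot R_y\circ z_{f_1}-R_{Ty}\circ z\|_{L_2(I)}\le(C\kappa+o(1))\,n^{-1/2}. \tag{3.16}$$

*Step 4: testing.* For bounded $y$ we have $R_y\circ z\ge1/2$ on $I$, with integral $1+O(n^{-3})$. Let $\mathbf P_y$ be the law of $n$ independent variables whose density on $I$ is proportional to this function.

Condition on $(Y,\pi)$ with $|Y|\le2$. Under $f_0$, the law of the sample is within $o(1)$ of $\mathbf P_y$ in total variation. Under $f_1$, each observation has a density within $O(n^{-3})$ in $L_1$ of $(f_1\cdot R_y\circ z_{f_1})\mathbf 1_I$. By (3.16) and the product bound for the Hellinger distance, the law of the sample is then within $C\kappa+o(1)$ of $\mathbf P_{Ty}$.

After averaging over the prior, the total variation distance between the two laws of the sample is therefore at most
$$\Pr(|Y|>2)+C\kappa+\|\mathcal Q-\mathcal Q\circ T^{-1}\|_{TV}+o(1).$$
The third term tends to zero with $\kappa$, uniformly in $n$. This follows from (3.14) on approximating the fixed density of $\mathcal Q$ in $L_1$ by continuous functions of compact support.

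For small $\kappa$ the distance is thus at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. This gives $R_n(0,1)\ge\|f_1-f_0\|_1^2/16$. By (3.10), $R_n(0,1)\ge c\varepsilon^2L^k$. ∎

## 4. Discussion of the Theorems' Assumptions

We compare our setting with that of [5].

**Comment.** Let $Z\in\mathcal G$ be stationary with correlations asymptotic to $cl^{-a}$. For bounded $\varphi$, the first Hermite term alone gives
$$\operatorname{Var}\sum_{i\le l}\varphi(X_i)\ge c\,l^{2-a}(\mathbf EZ_1\varphi(X_1))^2,$$
so $\sigma_l^2=O(l)$ fails whenever this coefficient is nonzero for one of the scaling functions. Also, the correlation between $\sum_{i\le l}Z_i$ and $\sum_{2l<i\le3l}Z_i$ has a positive limit. The sequence is therefore not $\rho$-mixing, which for stationary Gaussian sequences is equivalent to strong mixing [10]. Theorem 3.1 nevertheless covers it.

The estimator of [5] cannot be used in its place. Call an estimator *linear* if it has the form $T_n(u)=n^{-1}\sum_iK_{n,i}(u,X_i)$ with bounded measurable kernels. This includes the usual kernel and linear wavelet estimators [9] with any deterministic bandwidth or level.

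**Theorem 4.1.** *Let $0\le d<s$ and $1\le p<\infty$. Every linear estimator satisfies*
$$\sup_{f\in\mathcal F,\ Z\in\mathcal G}\mathbf E\|T_n-f^{(d)}\|_p^2\ge cn^{-a}.$$

**Proof.** Let $b^2$ be the supremum, and put $\mathcal K\chi=n^{-1}\sum_i\int K_{n,i}(\cdot,v)\chi(v)\,dv$. Use (3.11) with all $A_i=1$. Since $\mathbf E(Y\mid Z_i)=\rho Z_i$, we have $\mathbf ET_n=\mathcal Kf$ and $\mathbf EY(T_n-f^{(d)})=\rho\,\mathcal K(fz_f)$. Therefore
$$\|\mathcal Kf-f^{(d)}\|_p\le b,\qquad \|\mathcal K(fz_f)\|_p\le b/\rho\qquad(f\in\mathcal F). \tag{4.1}$$

Fix a smooth nonconstant $g\in\mathcal F$ that equals $1$ near both endpoints. The function $\chi=gz_g-z$ is smooth, vanishes near the endpoints and has integral zero. It is not identically zero. Otherwise integration would give $e^{-z_g^2/2}=e^{-z^2/2}$, and hence $z_g=z$, because both functions increase. So $\chi^{(d)}\not\equiv0$.

For a small fixed $t>0$, we have $1+t\chi\in\mathcal F$. Applying (4.1) to $1$, $g$ and $1+t\chi$ yields
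$$t\|\chi^{(d)}\|_p\le2b+t\|\mathcal K\chi\|_p\le2b+2tb/\rho .$$
Thus $b\ge c\rho$. ∎

Linear estimators therefore miss the minimax rate by a power of $n$ whenever $a<2(s-d)/(2s+1)$. In the same range, the next theorem rules out the independent rate for the densities considered in [5].

**Theorem 4.2.** *Replace $\mathcal F$ by the set of densities supported in $[0,1]$ that lie in a Hölder or Besov ball on $\mathbb R$ of sufficiently large radius and have a $d$th derivative in $L_p$. Then the minimax risk over this set and $\mathcal G$ is at least $cn^{-a}$.*

**Proof.** For $0\le b\le1$, let $g_b$ be the density of $(1+e^{-Z_1-b})^{-1}$. These densities are supported in $[0,1]$ and are smooth on $\mathbb R$, with each derivative bounded uniformly in $b$. Hence they all lie in the ball. The function $\partial g_b/\partial b$ at $b=0$ is smooth, compactly supported and nonzero, so $\|g_b^{(d)}-g_0^{(d)}\|_1\ge cb$ for small $b$.

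Use (3.11) with all $A_i=1$. Observing the sample under $g_b$ is equivalent to observing $(Z_i+b)_{i\le n}$. Its Kullback divergence from the case $b=0$ is
$$\frac{nb^2}{2(1-\rho^2+n\rho^2)}\le\frac{b^2}{2\rho^2}.$$
For $b=\rho$, Pinsker's inequality bounds the total variation distance by $1/2$. The two-point argument of Step 4 gives a risk of at least $c\rho^2$. ∎

The sequences used in Theorem 3.2 are not stationary. Over the stationary members of $\mathcal G$, Theorem 3.1 still holds, and its rate is still exact when $d\ge1$ or $\theta\le1$, because the independent sequence is stationary. Whether stationarity lowers the exponent $k$ in the remaining case is not settled here.
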